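\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Haugazeau's algorithm with stored halfspaces]{Haugazeau's algorithm with stored halfspaces converges faster than any power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of a strongly convex function over a subset of
$\mathbb{R}^{n}$ given by convex inequalities. Under the linear metric
inequality, Pang proved that a generalized Haugazeau's algorithm, which works
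with two halfspaces, has rate $1/k$ for the values and $1/\sqrt{k}$ for the
iterates. We show that under the same assumptions both rates become
$\exp(-ck^{1/n})$ if the earlier halfspaces are stored, and that the exponent
$1/n$ is best possible for every $n\geq3$. The upper bound persists when the
number of stored halfspaces is limited to a constant depending only on $n$ and
on the parameter of the linear metric inequality. No smoothness, polyhedrality
or nondegeneracy of the constraints is needed. The proof also gives rates of
this type for Kelley's cutting plane method, with ties broken by least norm,
and for the fully corrective Frank--Wolfe method.
\end{abstract}

\maketitle
\tableofcontents{}

\section{Introduction}

This paper is about the convex program
\begin{eqnarray}
 & \min & f(x)\label{eq:main}\\
 & \mbox{s.t.} & x\in C:=\{x\in Q:f_{j}(x)\leq0\mbox{ for }j=1,\dots,m\},\nonumber
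\end{eqnarray}
where $f,f_{1},\dots,f_{m}:\mathbb{R}^{n}\to\mathbb{R}$ are convex, $Q$ is
closed and convex, and $C\neq\emptyset$. An outer approximation method
replaces the inequalities by some halfspaces containing $C$, solves the
relaxed problem, and linearizes a violated inequality at the solution to get
one more halfspace. We ask how fast this process converges.

\subsection{Haugazeau's algorithm and its rate}

Haugazeau's algorithm \cite{Hau68} projects a point onto an intersection of
convex sets using only two halfspaces at a time: the newest one, and an
aggregate of the earlier ones. Pang \cite{Pang15} extended it to smooth
strongly convex $f$, with $Q=\mathbb{R}^{n}$. His main result
\cite[Theorem 4.8(a)]{Pang15} is that if the constraints satisfy the linear
metric inequality (Definition \ref{def:lmi}) and the farthest halfspace is
chosen in each iteration, then the iterates $x_{k}$ and the solution $x^{*}$
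satisfy
\begin{equation}
f(x^{*})-f(x_{k})=O(1/k)\quad\mbox{and}\quad\|x_{k}-x^{*}\|=O(1/\sqrt{k}).\label{eq:pang}
\end{equation}
The rate $1/k$ already occurs in the plane \cite[Subsection 7.1]{Pang15}.

Later rates for related projection methods are also powers of $k$. Combettes
and Pokutta \cite{CP21} prove the rate $1/\sqrt{k}$ for the iterates when
there is one differentiable constraint with a Slater point. Kundu, Bach and
Bhattacharyya \cite{KBB18} reach $1/k^{2}$ for the values by a primal-dual
method that uses projections onto the individual sets. Barros, Guigues,
Behling and Santos \cite{BGBS26} give rates for Halpern iterations under
H\"older error bounds.

\subsection{Outer approximation with more than two halfspaces}

Pang suggests storing more halfspaces to speed up the algorithm
\cite[Remark 4.3]{Pang15}, but gives no better rate. He shows that even if all
of them are stored, the rate can be $1/k$ as long as $k<n$
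\cite[Section 6]{Pang15}.

With all halfspaces stored, the algorithm is a form of the cutting plane
method of Cheney and Goldstein \cite{CG59} and Kelley \cite{Kel60}. Rates of
the form \eqref{eq:pang} for such methods go back to Levitin and Polyak
\cite{LP66}, and the deletion of inactive halfspaces was studied by Topkis
\cite{Top70}. In a fixed dimension, a packing argument shows that the
constraint violation falls below $\epsilon$ within $O(\epsilon^{-n})$
iterations. Linear convergence is known for these methods and their duals
under further structure, such as polyhedrality \cite{LJ15,ZGU18} or smoothness
and nondegeneracy at the solution \cite{FGW21,BCFW24}, with constants that
depend on this structure. For general convex constraints in a general
dimension, we know of no earlier bound that decays faster than a power of $k$.
A textbook example of Nemirovski (Example \ref{exa:ties}) might even suggest
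that there is none.

\subsection{Contributions of this paper}

In Section \ref{sec:sequences}, we bound the length of a sequence of points
and halfspaces that has three simple properties. The halfspaces are arranged
in a tree of depth at most $n$ in which each node has $O(\log(1/\epsilon))$
children, where $\epsilon$ is the smallest violation.

In Section \ref{sec:rate}, we prove our main result, Theorem \ref{thm:main}.
Under the assumptions of \cite[Theorem 4.8(a)]{Pang15}, and with the same rule
for choosing the new halfspace, storing the halfspaces improves
\eqref{eq:pang} to
\begin{equation}
f(x^{*})-f(x_{k})=O\big(e^{-ck^{1/n}}\big)\quad\mbox{and}\quad
\|x_{k}-x^{*}\|=O\big(e^{-ck^{1/n}/2}\big).\label{eq:new}
\end{equation}
Here $c>0$ depends only on $n$ and the parameter $\kappa$ of the linear metric
inequality. So $O(\log^{n}(1/\epsilon))$ iterations replace $O(1/\epsilon)$.
The dimension-free bounds \eqref{eq:pang} remain valid. We also give a
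deletion rule that preserves these rates and stores a number of halfspaces
bounded in terms of $n$ and $\kappa$ alone.

In Section \ref{sec:extensions}, we remove the linear metric inequality when
the $f_{j}$ are distance functions. We then treat Kelley's method and the
fully corrective Frank--Wolfe method, neither of which needs strong convexity.

In Section \ref{sec:lower}, we show that when all halfspaces are stored, the
exponent $1/n$ in \eqref{eq:new} is best possible in the worst case for every
$n\geq3$, even for the projection of a point onto a polyhedron.

These are results about the outer approximation iteration. Localization
methods such as the ellipsoid method query central points instead of solutions
of relaxations, and converge linearly in a fixed dimension \cite{NY83}; we do
not improve on their oracle complexity. Our constant $c$ is of size
$(n\kappa)^{-O(n)}$, so \eqref{eq:new} overtakes \eqref{eq:pang} only when $k$
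is very large compared with $n$. We do not treat the cyclic variant in
\cite[Theorem 4.8(b)]{Pang15}, and we do not determine the best exponent for
$n=2$.

\section{Preliminaries}

We write $d(x,S)$ for the Euclidean distance from $x$ to a set $S$, and
$B(x,R)$ for the closed ball with center $x$ and radius $R$.

\begin{defn}
(Strong convexity) A differentiable function $f$ is \emph{$\mu$-strongly
convex}, where $\mu>0$, if
$f(y)\geq f(x)+\langle f'(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^{2}$ for all $x$
and $y$. In this case $x^{*}$ denotes the solution of \eqref{eq:main}, and
$G:=\|f'(x^{*})\|$.
\end{defn}

\begin{defn}
\label{def:lmi}(Linear metric inequality) For $x\in Q\setminus C$, choose
$g_{j}\in\partial f_{j}(x)$ for every $j$ with $f_{j}(x)>0$. Each halfspace
$\{y:f_{j}(x)+\langle g_{j},y-x\rangle\leq0\}$ contains $C$ and not $x$. Let
$H(x)$ be one of these halfspaces that is farthest from $x$. The \emph{linear
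metric inequality} holds with parameter $\kappa\geq1$ if
\[
d(x,C)\leq\kappa\,d(x,H(x))\quad\mbox{for all }x\in Q\setminus C.
\]
\end{defn}

For $Q=\mathbb{R}^{n}$, this is \cite[Definition 2.4]{Pang15}.

\begin{lem}
\label{lem:relax}(Estimates for a relaxed problem) Let $f$ be $\mu$-strongly
convex, and let $x$ minimize $f$ on a closed convex set $P\supset C$. Then

(a) $f(y)\geq f(x)+\frac{\mu}{2}\|y-x\|^{2}$ for all $y\in P$, and

(b) $f(x^{*})-f(x)\leq\min\{G\,d(x,C),\,G^{2}/(2\mu)\}$.
\end{lem}

\begin{proof}
Part (a) holds because $\langle f'(x),y-x\rangle\geq0$ on $P$. For (b), we have
\[
f(x^{*})-f(x)\leq\langle f'(x^{*}),x^{*}-x\rangle-\tfrac{\mu}{2}\|x-x^{*}\|^{2}\leq G^{2}/(2\mu).
\]
If $y$ is the projection of $x$ onto $C$, the optimality of $x^{*}$ also gives
$\langle f'(x^{*}),x^{*}-x\rangle\leq\langle f'(x^{*}),y-x\rangle\leq G\,d(x,C)$.
\end{proof}

We use two classical facts \cite{Roc70}. \emph{Helly's theorem} says that a
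finite family of convex sets in $\mathbb{R}^{n}$ with empty intersection has a
subfamily of at most $n+1$ sets with empty intersection. The \emph{minimax
theorem} implies that if the maximum of finitely many affine functions is
positive on a compact convex set, then some convex combination of them is
positive on that set.

\section{\label{sec:sequences}The length of a cutting sequence}

In this section there is no objective function. The affine function $\ell_{k}$
below describes the halfspace $\{\ell_{k}\leq0\}$ found at $x_{k}$, and
$S_{k}$ indexes the halfspaces that are in storage at that time.

\begin{defn}
\label{def:cutting}(Cutting sequence) Let $N\geq1$, $R>0$ and $\kappa\geq1$.
Consider points $x_{0},\dots,x_{N}\in B(x_{0},R)\subset\mathbb{R}^{n}$, affine
functions $\ell_{0},\dots,\ell_{N-1}$ with
\[
\|\nabla\ell_{k}\|\leq1\quad\mbox{and}\quad r_{k}:=\ell_{k}(x_{k})>0,
\]
and index sets $S_{0},\dots,S_{N-1}$ with $S_{0}=\emptyset$ and
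$S_{k+1}\subset S_{k}\cup\{k\}$. They form a \emph{cutting sequence} of length
$N$ with parameters $(R,\kappa)$ if for every $k<N$,
\begin{enumerate}
\item[(C1)] $\ell_{i}(x_{k+1})\leq0$ for all $i\in S_{k}\cup\{k\}$;
\item[(C2)] each $x\in\conv\{x_{0},\dots,x_{k}\}$ has $\ell_{i}(x)>0$ for some
$i\in S_{k}\cup\{k\}$;
\item[(C3)] $\ell_{i}(x_{k})\leq\kappa r_{k}$ for all $i<N$.
\end{enumerate}
\end{defn}

An index that has left the storage does not return. Together with (C1), this
gives
\begin{equation}
i\in S_{k}\mbox{ and }i<j\leq k\quad\Longrightarrow\quad i\in S_{j}\mbox{ and }\ell_{i}(x_{j})\leq0.\label{eq:stay}
\end{equation}

Condition (C3) bounds the ratios $\ell_{i}(x_{j})/r_{j}$ from above only. They
can be very negative, which is why a direct packing argument gives a poor
bound. The next lemma is the main step. It finds enough ratios that are also
bounded from below.

\begin{lem}
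\label{lem:chain}(Short chains) In a cutting sequence, for each $k<N$ there
are $p\leq n$ and indices $-1=i_{0}<i_{1}<\dots<i_{p}=k$ such that
$i_{1},\dots,i_{p}\in S_{k}\cup\{k\}$ and
\begin{equation}
|\ell_{i_{s}}(x_{j})|\leq n\kappa r_{j}\quad\mbox{whenever }1\leq s\leq p\mbox{ and }i_{s-1}<j\leq k.\label{eq:chain}
\end{equation}
\end{lem}

\begin{proof}
Let $X=\conv\{x_{0},\dots,x_{k}\}$. By (C2), the set $X$ and the sets
$\{\ell_{i}\leq0\}$, $i\in S_{k}\cup\{k\}$, have no common point. By Helly's
theorem, the same is true for some $n+1$ or fewer of them. One of these is
$X$, since all the others contain $x_{k+1}$. The minimax theorem now gives a
set $A\subset S_{k}\cup\{k\}$ with $|A|\leq n$ and weights $\lambda_{i}>0$,
$i\in A$, such that $\sum_{i\in A}\lambda_{i}\ell_{i}>0$ on $X$.

Suppose $i_{s-1}<k$ has been chosen, and let $A'=\{i\in A:i>i_{s-1}\}$. If
$i_{s-1}<j\leq k$, then $\ell_{i}(x_{j})\leq0$ for $i\in A\setminus A'$ by
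\eqref{eq:stay}, so
\[
\sum_{i\in A'}\lambda_{i}\ell_{i}(x_{j})>0.
\]
In particular $A'\neq\emptyset$. Let $i_{s}$ be an element of $A'$ with the
largest weight. Applying (C3) to the other terms gives
\[
0<\lambda_{i_{s}}\ell_{i_{s}}(x_{j})+(n-1)\lambda_{i_{s}}\kappa r_{j}.
\]
Thus $-(n-1)\kappa r_{j}<\ell_{i_{s}}(x_{j})\leq\kappa r_{j}$, which implies
\eqref{eq:chain}. The indices $i_{1},i_{2},\dots$ increase and lie in $A$, so
they reach $k$ in at most $n$ steps.
\end{proof}

We pass to homogeneous coordinates in $\mathbb{R}^{n+1}$ by setting
\[
u_{k}:=\frac{1}{r_{k}}(x_{k}-x_{0},R)\quad\mbox{and}\quad
a_{k}:=\Big(\nabla\ell_{k},\frac{\ell_{k}(x_{0})}{R}\Big),\quad\mbox{so that}\quad
\langle a_{i},u_{k}\rangle=\frac{\ell_{i}(x_{k})}{r_{k}}.
\]
The function $\ell_{k}$ vanishes somewhere on the segment
$[x_{k},x_{k+1}]\subset B(x_{0},R)$. Hence
\begin{equation}
\|a_{k}\|_{\infty}\leq1,\quad r_{k}\leq2R\quad\mbox{and}\quad\|u_{k}\|\leq2R/r_{k}.\label{eq:sizes}
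\end{equation}
We now insert the indices $0,1,\dots,N-1$, in this order, into a tree. The
exchange in line 03 is the determinant doubling step that Awerbuch and
Kleinberg \cite{AK04} use to compute barycentric spanners.

\begin{algorithm}
\label{alg:insert}(Insertion of the index $k$) The tree has a root $-1$ of
depth $0$. Each node carries a basis of $\mathbb{R}^{n+1}$ and a list of some
of its children. A new node, including the root, has the standard basis and an
empty list. A node \emph{accepts} $k$ if $|\langle a_{k},b\rangle|\leq n\kappa$
for every vector $b$ of its current basis.

01 Among the nodes in $\{-1\}\cup S_{k}$ that accept $k$, let $\nu$ have least depth.

02 Make $k$ a child of $\nu$, and write $u_{k}=\sum_{s}c_{s}b_{s}$ in the basis of $\nu$.

03 If some $|c_{s}|>2$, replace one such $b_{s}$ by $u_{k}$ and empty the list of $\nu$.

04 Append $k$ to the list of $\nu$.
\end{algorithm}

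We shall assume that the storage respects the lists:
\begin{enumerate}
\item[(C4)] Just before $k$ is inserted, the list of every node in
$\{-1\}\cup S_{k}$ is contained in $S_{k}$.
\end{enumerate}
This is automatic when $S_{k}=\{0,\dots,k-1\}$, and in that case the tree is
only a device of the proof. Define
\begin{equation}
E:=\big(4n(n+1)\kappa+1\big)^{n+1}\quad\mbox{and}\quad
\sigma_{n,\kappa}(N):=2^{-N^{1/n}/((n+1)E)}.\label{eq:sigma}
\end{equation}

\begin{lem}
\label{lem:tree}(Shape of the tree) Consider a cutting sequence satisfying
(C4), and let $\epsilon=\min_{k<N}r_{k}$.

(a) Line 01 always finds a node, and the tree has depth at most $n$.

(b) No list ever has more than $E$ entries.

(c) No node has more than $J:=E\,[1+(n+1)\log_{2}(2R/\epsilon)]$ children.
\end{lem}

\begin{proof}
We first prove (a). Suppose $0,\dots,k-1$ have been inserted, and take the
chain of Lemma \ref{lem:chain} for $k$. Let $1\leq s\leq p$, and consider the
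moment just before $i_{s}$ is inserted. The node $i_{s-1}$ lies in
$\{-1\}\cup S_{i_{s}}$ by \eqref{eq:stay}. Its basis consists of standard
vectors and of vectors $u_{j}$ with $i_{s-1}<j<i_{s}$. By \eqref{eq:sizes} and
\eqref{eq:chain}, it accepts $i_{s}$. So $i_{s}$ gets a parent, and its depth
exceeds that of $i_{s-1}$ by at most one. Hence $k=i_{p}$ is inserted at depth
at most $p\leq n$.

Next we prove (b). Consider a node $\nu$ between two insertions, with basis
$b_{1},\dots,b_{n+1}$. This basis has not changed since any of the present
entries was appended. So each entry $i$ has two properties. First, the
coordinates of $u_{i}$ in this basis are at most $2$ in absolute value.
Second, the vector $w_{i}:=(\langle a_{i},b_{s}\rangle)_{s=1}^{n+1}$ lies in
$[-n\kappa,n\kappa]^{n+1}$, because $\nu$ accepted $i$ and
$\langle a_{i},u_{i}\rangle=1$. Let $i<k$ be two entries. When $k$ was
inserted, $\nu$ was in $\{-1\}\cup S_{k}$ and $i$ was in its list. So
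$i\in S_{k}$ by (C4), and $\langle a_{i},u_{k}\rangle\leq0$ by
\eqref{eq:stay}. Therefore
\[
1\leq\langle a_{k}-a_{i},u_{k}\rangle\leq2(n+1)\|w_{k}-w_{i}\|_{\infty}.
\]
The open cubes of side $\frac{1}{2(n+1)}$ centered at the $w_{i}$ are thus
disjoint. They lie in a cube of side $2n\kappa+\frac{1}{2(n+1)}$, and
comparing volumes gives (b).

For (c), the determinant of the basis of $\nu$ starts at $1$, and each
exchange more than doubles its absolute value. By \eqref{eq:sizes}, every
basis vector has norm at most $2R/\epsilon$, so this absolute value is at most
$(2R/\epsilon)^{n+1}$. The list of $\nu$ is therefore emptied at most
$(n+1)\log_{2}(2R/\epsilon)$ times. Every child of $\nu$ enters the list, so
(c) follows from (b).
\end{proof}

\begin{thm}
\label{thm:length}(Length of a cutting sequence) A cutting sequence of length
$N$ in $\mathbb{R}^{n}$ that has parameters $(R,\kappa)$ and satisfies (C4) has
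\[
\min_{k<N}r_{k}\leq4R\,\sigma_{n,\kappa}(N).
\]
\end{thm}

\begin{proof}
In the notation of Lemma \ref{lem:tree}, counting the nodes by depth gives
\[
N\leq J+J^{2}+\dots+J^{n}\leq(J+1)^{n}\leq\big[(n+1)E\log_{2}(4R/\epsilon)\big]^{n}.
\]
Solving for $\epsilon$ gives the result.
\end{proof}

\section{\label{sec:rate}Convergence rate of Haugazeau's algorithm with stored halfspaces}

In this section $f$ is $\mu$-strongly convex. Step 1 below is Step 1 of
\cite[Algorithm 4.1]{Pang15}. The difference is that the old halfspaces are
not merged into one.

\begin{algorithm}
\label{alg:main}(Haugazeau's algorithm with stored halfspaces) For a set $S$
of indices, let $x(S)$ be the minimizer of $f$ on
$Q\cap\bigcap_{i\in S}H_{i}$. Either Step 3A or Step 3B is used throughout.
Only Step 3B needs the parameters $(R,\kappa)$.

01 \textbf{Step 0:} Let $S_{0}=\emptyset$ and $x_{0}=x(\emptyset)$.

02 For $k=0,1,2,\dots$

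03 $\quad$If $x_{k}\in C$, stop, and put $x_{l}=x_{k}$ for all $l>k$.

04 $\quad$\textbf{Step 1:} Let $H_{k}=H(x_{k})$.

05 $\quad\quad$Write $H_{k}=\{\ell_{k}\leq0\}$, with $\ell_{k}$ affine and $\|\nabla\ell_{k}\|=1$.

06 $\quad$\textbf{Step 2:} Let $x_{k+1}=x(S_{k}\cup\{k\})$.

07 $\quad$\textbf{Step 3A (Full storage):} Let $S_{k+1}=S_{k}\cup\{k\}$.

08 $\quad$\textbf{Step 3B (Bounded storage):} Insert $k$ by Algorithm \ref{alg:insert}.

09 $\quad\quad$Choose $A_{k}\subset S_{k}\cup\{k\}$ with $|A_{k}|\leq n$ and $x(A_{k})=x_{k+1}$.

10 $\quad\quad$Let $S_{k+1}$ be the smallest set that contains $A_{k}$, the list of the root,

11 $\quad\quad\quad$and the list of each of its own elements.

12 End for
\end{algorithm}

\begin{rem}
\label{rem:basis}(The subproblems) The set $A_{k}$ exists by Helly's theorem,
applied to the convex set $\{x\in Q:f(x)<f(x_{k+1})\}$ and the halfspaces
$H_{i}$, $i\in S_{k}\cup\{k\}$, all of which contain $x_{k+1}$. When
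$Q=\mathbb{R}^{n}$ and $f$ is quadratic, the dual active set method of
\cite{GI83} finds both $x_{k+1}$ and $A_{k}$. Steps 2 and 3 do not evaluate
the functions $f_{j}$.
\end{rem}

\begin{lem}
\label{lem:iterates}(The iterates form a cutting sequence) Let $R\geq G/\mu$
and $\kappa\geq1$, and suppose that
\begin{equation}
d(x,H(y))\leq\kappa\,d(x,H(x))\quad\mbox{for all }x,y\in Q\setminus C.\label{eq:compare}
\end{equation}
Then Algorithm \ref{alg:main} is well defined. If
$x_{0},\dots,x_{N-1}\notin C$, its first $N$ iterations form a cutting
sequence with parameters $(R,\kappa)$ that satisfies (C4), and
\begin{equation}
f(x_{k+1})\geq f(x_{k})+\tfrac{\mu}{2}r_{k}^{2}\quad\mbox{for }k<N.\label{eq:increase}
\end{equation}
With Step 3B, we also have $|S_{k}|\leq4E^{n}$ for all $k$.
\end{lem}

\begin{proof}
We use induction on $k$, and include in the hypothesis that $x_{k}=x(S_{k})$
and that (C4) holds for $k$. Both are true for $k=0$.

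Suppose $x_{k}\notin C$, so that $r_{k}=d(x_{k},H_{k})>0$. The point $x_{k+1}$
is feasible for the problem that defines $x(S_{k})$, and
$\|x_{k+1}-x_{k}\|\geq r_{k}$. So Lemma \ref{lem:relax}(a) gives
\eqref{eq:increase}. Lemma \ref{lem:relax} with $P=Q$ gives
\[
\tfrac{\mu}{2}\|x_{k+1}-x_{0}\|^{2}\leq f(x_{k+1})-f(x_{0})\leq f(x^{*})-f(x_{0})\leq G^{2}/(2\mu),
\]
so $x_{k+1}\in B(x_{0},R)$. Condition (C1) holds by Step 2, and (C3) follows
from \eqref{eq:compare}. A point $x\in\conv\{x_{0},\dots,x_{k}\}$ lies in $Q$
and has $f(x)\leq f(x_{k})<f(x_{k+1})$. It is therefore infeasible in Step 2,
which is (C2). So the first $k+1$ iterations form a cutting sequence
satisfying (C4). With Step 3A, nothing else needs to be checked.

With Step 3B, the index $k$ can be inserted by Lemma \ref{lem:tree}(a). The
insertion adds only $k$ to the lists, so $S_{k}\cup\{k\}$ has the three
properties in lines 10--11. Hence
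$A_{k}\subset S_{k+1}\subset S_{k}\cup\{k\}$, and $x(S_{k+1})=x_{k+1}$.
Condition (C4) holds for $k+1$ by construction. Finally, Lemma
\ref{lem:tree}(a) and (b) give
$|S_{k+1}|\leq(n+E)(1+E+\dots+E^{n-1})\leq4E^{n}$.
\end{proof}

We can now prove the main result. Recall $E$ and $\sigma_{n,\kappa}$ from
\eqref{eq:sigma}.

\begin{thm}
\label{thm:main}(Convergence rate of Algorithm \ref{alg:main}) Let $f$ be
$\mu$-strongly convex, and let the linear metric inequality hold with
parameter $\kappa$. Let $R=G/\mu$ if Step 3A is used, and let $R\geq G/\mu$ if
Step 3B is used. Then for all $k\geq1$,
\begin{equation}
\frac{\mu}{2}\|x_{k}-x^{*}\|^{2}\leq f(x^{*})-f(x_{k})\leq
\min\left\{ \frac{2\kappa^{2}G^{2}}{\mu k},\;4\kappa GR\,\sigma_{n,\kappa}(k)\right\} .\label{eq:rate}
\end{equation}
With Step 3B, no subproblem has more than $4E^{n}+1$ halfspaces.
\end{thm}

\begin{proof}
Since $C\subset H(y)$, we have $d(x,H(y))\leq d(x,C)\leq\kappa\,d(x,H(x))$, so
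Lemma \ref{lem:iterates} applies. The first inequality in \eqref{eq:rate} is
Lemma \ref{lem:relax}(a). Let $\delta_{i}=f(x^{*})-f(x_{i})$. We may assume
$\delta_{k}>0$, and then $x_{0},\dots,x_{k}\notin C$. By \eqref{eq:increase}
and Lemma \ref{lem:relax}(b),
\begin{equation}
\delta_{k}\leq\delta_{i}\leq G\,d(x_{i},C)\leq\kappa Gr_{i}\quad\mbox{for all }i<k.\label{eq:gap}
\end{equation}
Theorem \ref{thm:length} with $N=k$ now gives the second term of the minimum.

The first term is Pang's bound, and we follow his argument. By
\eqref{eq:increase} and \eqref{eq:gap}, we have
$\delta_{i+1}\leq\delta_{i}-\gamma\delta_{i}^{2}$ with
$\gamma=\mu/(2\kappa^{2}G^{2})$. So $1/\delta_{i+1}\geq1/\delta_{i}+\gamma$
for $i<k$, and $\delta_{k}\leq1/(\gamma k)$.
\end{proof}

\section{\label{sec:extensions}Problems without linear metric inequality or strong convexity}

\subsection{The case of distance functions}

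If we can project onto the individual sets, then \eqref{eq:compare} needs no
regularity of their intersection.

\begin{thm}
\label{thm:holder}(Rate under a general error bound) Let $f$ be $\mu$-strongly
convex, and let $f_{j}=d(\cdot,C_{j})$ for closed convex sets $C_{j}$. Let $R$
be as in Theorem \ref{thm:main}, and take $\kappa=1$ in Step 3B. Suppose
$\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and
$d(x,C)\leq\omega(\max_{j}d(x,C_{j}))$ on $Q\cap B(x_{0},R)$. Then for all
$k\geq1$,
\[
\tfrac{\mu}{2}\|x_{k}-x^{*}\|^{2}\leq f(x^{*})-f(x_{k})\leq G\,\omega\big(4R\,\sigma_{n,1}(k)\big).
\]
\end{thm}

\begin{proof}
The halfspace obtained from $f_{j}$ at $x\notin C_{j}$ contains $C_{j}$ and is
at distance $d(x,C_{j})$ from $x$. So
$d(x,H(y))\leq\max_{j}d(x,C_{j})=d(x,H(x))$, which is \eqref{eq:compare} with
$\kappa=1$. Replace the last term of \eqref{eq:gap} by $G\,\omega(r_{i})$, and
apply Theorem \ref{thm:length}.
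\end{proof}

So every H\"older error bound gives a rate of the form \eqref{eq:new}. This
covers the sets $\{(u,v):\pm v\geq|u|^{p}\}$, which are used in
\cite[Subsection 7.2]{Pang15} to show that the rate with two halfspaces can be
an arbitrarily small power of $1/k$.

\subsection{The methods of Kelley and Frank--Wolfe}

In this subsection, $Q\subset\mathbb{R}^{d}$ is a compact convex set of
diameter at most $D$, and $F:\mathbb{R}^{d}\to\mathbb{R}$ is a convex function
whose subgradients on $Q$ have norm at most $M$. In the proofs, we rescale so
that $M=D=1$.

\begin{thm}
\label{thm:kelley}(Rate of Kelley's method) Let $y_{0}\in Q$. For $k\geq1$,
let $y_{k}$ be the point of least norm among the minimizers on $Q$ of
\[
F_{k}(y):=\max_{0\leq i<k}\,[F(y_{i})+\langle g_{i},y-y_{i}\rangle],\quad\mbox{where }g_{i}\in\partial F(y_{i}).
\]
Then $\min_{i\leq k}F(y_{i})-\min_{Q}F_{k}\leq8MD\,\sigma_{d+1,1}(k)$ for all
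$k\geq1$.
\end{thm}

\begin{proof}
For $i\geq1$, let $t_{i}=F_{i}(y_{i})$ and $x_{i}=(y_{i},t_{i})$, and let
\[
\ell_{i}(y,t)=[F(y_{i})+\langle g_{i},y-y_{i}\rangle-t]/\sqrt{2}.
\]
The $t_{i}$ are nondecreasing, so the left side of the claim is at most
$F(y_{i})-t_{i}=\sqrt{2}\,r_{i}$ for $1\leq i\leq k$. We may assume that these
numbers are positive. We check that $x_{1},\dots,x_{k+1}$ form a cutting
sequence with full storage and parameters $(\sqrt{2},1)$, with the indices
shifted by one. The result then follows from Theorem \ref{thm:length}.

Since $F(y_{0})-1\leq t_{i}\leq F(y_{0})$, the points lie in
$B(x_{1},\sqrt{2})$. Condition (C1) is the definition of $t_{i}$, and (C3) is
the subgradient inequality. For (C2), note that $x_{i+1}\neq x_{i}$, so the
pairs $(t_{i},\|y_{i}\|)$ increase strictly in the lexicographic order. If
$(y,t)\in\conv\{x_{1},\dots,x_{l}\}$, then $y\in Q$, and either $t<t_{l+1}$,
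or $t=t_{l+1}$ and $\|y\|<\|y_{l+1}\|$. In both cases $t<F_{l+1}(y)$. As
$t\geq F_{1}(y)$, one of $\ell_{1},\dots,\ell_{l}$ is positive at $(y,t)$.
\end{proof}

\begin{example}
\label{exa:ties}(A rule for ties is needed) The following example is due to
Nemirovski; see \cite[Section XV.1.1]{HUL93}. Let $d\geq3$ and
$0<\epsilon<1/2$, and consider
$F(\eta,z)=\max\{|\eta|,\|z\|-1+2\epsilon\}$ on $[-1,1]\times B(0,1)$. After
the points $(1,0)$ and $(-1,0)$, the model has minimum $0$. If arbitrary
minimizers are allowed, the method can go on through the points $(0,z_{i})$
for any unit vectors $z_{i}$ whose pairwise inner products are at most
$1-2\epsilon$. The gap then stays at $2\epsilon$ for a number of iterations of
order $\epsilon^{-(d-2)/2}$. Theorem \ref{thm:kelley} shows that this
polynomial dependence on $\epsilon$ is caused by the choice among minimizers.
\end{example}

The next method is known to be dual to a cutting plane method
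\cite{Bach13,ZGU18}, and the proof is a direct form of this duality.

\begin{thm}
(Rate of the fully corrective Frank--Wolfe method) Let $F$ be differentiable,
and let $v_{0}\in Q$. For $k\geq0$, let $w_{k}$ minimize $F$ on
$\conv\{v_{0},\dots,v_{k}\}$, and let $v_{k+1}$ minimize
$\langle F'(w_{k}),\cdot\rangle$ on $Q$. Then
$F(w_{k})-\min_{Q}F\leq16MD\,\sigma_{d+1,1}(k)$ for all $k\geq1$.
\end{thm}

\begin{proof}
Translate so that $v_{0}=0$. Let $y_{i}=F'(w_{i})$,
$t_{i}=\langle y_{i},w_{i}\rangle$, $x_{i}=(y_{i},t_{i})$ and
$\ell_{i}(y,t)=[t-\langle y,v_{i+1}\rangle]/\sqrt{2}$. By convexity,
$F(w_{k})-\min_{Q}F\leq\sqrt{2}\,r_{i}$ for $i<k$. We may assume that these
$r_{i}$ are positive, and then $F(w_{0})>\dots>F(w_{k})$. The points $x_{i}$
lie in $B(x_{0},2\sqrt{2})$. With full storage, (C1) is the optimality
condition for $w_{i}$, and (C3) with $\kappa=1$ is that for $v_{i+1}$.

Suppose (C2) fails, so that for some $l<k$, all of $\ell_{0},\dots,\ell_{l}$
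are nonpositive at a point $(y,t)\in\conv\{x_{0},\dots,x_{l}\}$. We also have
$t\leq\langle y,v_{0}\rangle$, since this holds at every $x_{i}$. Hence
$t\leq\langle y,w_{l+1}\rangle$. But
$\langle y_{i},w_{l+1}\rangle-t_{i}\leq F(w_{l+1})-F(w_{i})<0$ for all
$i\leq l$, which is a contradiction. So Theorem \ref{thm:length} applies.
\end{proof}

\section{\label{sec:lower}Lower bound on the rate of convergence}

In this section, we show that a tree of depth $n$ can really occur. We first
build a system of inequalities that is explored like the digits of a counter,
in the spirit of the examples of Klee and Minty \cite{KM72} and Amenta and
Ziegler \cite{AZ99} for the simplex method. We then join several copies of it.

Fix an integer $q\geq1$. The letter $\Gamma$ stands for a positive number that
is at most $2^{cq}$, where $c$ depends only on the dimension. Its value may
change from one occurrence to the next. An affine function on $\mathbb{R}^{d}$
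has \emph{type $e$} if it is a positive integer multiple of
$\alpha(y_{1},\dots,y_{e-1})-y_{e}$, where $\alpha$ is affine, has integer
coefficients, and is nondecreasing in each variable.

\begin{lem}
\label{lem:counter}(A counter) Let $d\geq0$ and $N=(q+1)^{d}-1$. There are
distinct points $p_{0},\dots,p_{N}\in\mathbb{R}^{d}$ with nonnegative integer
coordinates, and affine functions $g_{0},\dots,g_{N-1}$, each of some type
$e\in\{1,\dots,d\}$, with the following properties.

(a) If $i<k$, then $g_{i}(p_{k})\leq0$. For all $k$ and $e$, either
$(p_{k})_{e}=0$, or some $g_{i}$ of type $e$ with $i<k$ vanishes at $p_{k}$.

(b) If $k<N$, then $g_{k}(p_{k})\geq1$, and $g_{i}(p_{k})\leq g_{k}(p_{k})-1$
for all $i\neq k$.

(c) All coordinates and coefficients are at most $\Gamma$ in absolute value.
\end{lem}

\begin{proof}
For $d=0$ there is one point and no function. Given the system for $d$, we add
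a coordinate $w$. Let $\Omega\leq\Gamma$ be a positive integer larger than all
$g_{i}(p_{k})$. For $0\leq k\leq N$ and $1\leq i\leq q$, define
\begin{gather*}
\alpha_{k}(y)=q\big(2\langle p_{k},y\rangle-\|p_{k}\|^{2}\big),\qquad
h_{k,i}(y,w)=\Omega\,3^{q-i}\big(\alpha_{k}(y)+i-w\big),\\
w_{k,0}=\max\big(\{0\}\cup\{\alpha_{l}(p_{k})+q:l<k\}\big),\qquad
w_{k,i}=\alpha_{k}(p_{k})+i.
\end{gather*}
The new points are $(p_{k},w_{k,i})$, $0\leq i\leq q$, in the lexicographic
order of $(k,i)$. The new functions, in order, are
\[
h_{0,1},\dots,h_{0,q},\;g_{0},\;h_{1,1},\dots,h_{1,q},\;g_{1},\;\dots,\;g_{N-1},\;h_{N,1},\dots,h_{N,q}.
\]
Thus $(p_{k},w_{k,i-1})$ has the same position as $h_{k,i}$, and
$(p_{k},w_{k,q})$ has the same position as $g_{k}$ when $k<N$. Each $h_{k,i}$
has type $d+1$. For $l\neq k$,
\begin{equation}
\alpha_{l}(p_{k})=\alpha_{k}(p_{k})-q\|p_{k}-p_{l}\|^{2}\leq\alpha_{k}(p_{k})-q.\label{eq:tangent}
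\end{equation}
So $0\leq w_{k,0}\leq\alpha_{k}(p_{k})$, and the new points are distinct.
Property (a) follows from the definition of $w_{k,i}$ and the induction
hypothesis, and (c) is clear.

Since all values are integers, strict inequalities suffice for (b). Consider
the point $(p_{k},w_{k,i-1})$, and let
$\gamma=\alpha_{k}(p_{k})+i-w_{k,i-1}\geq1$. There $h_{k,i}\geq\Omega$, which
exceeds every $g_{l}$. The functions $h_{k,j}$ with $j<i$ are nonpositive.
Those with $j>i$ are smaller than $h_{k,i}$, because
$\gamma+j-i<3^{j-i}\gamma$. For $l\neq k$, we have $h_{l,j}<h_{k,j}$ by
\eqref{eq:tangent}. So (b) holds at this point. At $(p_{k},w_{k,q})$, every
$h_{l,j}$ is nonpositive, and (b) follows from the induction hypothesis.
\end{proof}

\begin{lem}
\label{lem:stable}(Stability of the counter) Let $0\leq k\leq N$ and
$\eta\geq0$. Suppose that $y_{e}\geq-\eta$ for all $e$, that
$g_{i}(y)\leq\eta$ for all $i<k$, and that $\sum_{e}(y-p_{k})_{e}\leq\eta$.
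Then $\|y-p_{k}\|\leq\Gamma\eta$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:counter}(a), for each $e$ there are coefficients
$0\leq c_{j}\leq\Gamma$ with
$(y-p_{k})_{e}\geq-\eta+\sum_{j<e}c_{j}(y-p_{k})_{j}$. By induction on $e$,
all coordinates of $y-p_{k}$ are at least $-\Gamma\eta$. The bound on their
sum then bounds each of them from above.
\end{proof}

\begin{thm}
\label{thm:lower}(The exponent $1/n$ is best possible) For each $n\geq3$,
there is a constant $c_{n}$ with the following property. For every integer
$K\geq1$, there is a problem \eqref{eq:main} with $Q=\mathbb{R}^{n}$,
$f(x)=\frac{1}{2}\|x-x_{0}\|^{2}$, $m=1$, $f_{1}$ polyhedral,
$\kappa=\sqrt{2}$ and $G\leq2$, on which Algorithm \ref{alg:main} with Step 3A
has
\[
2\|x_{K}-x^{*}\|\geq f(x^{*})-f(x_{K})\geq\exp(-c_{n}K^{1/n}).
\]
Here the subgradient of $f_{1}$ may be the gradient of any affine piece that
attains the maximum.
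\end{thm}

\begin{proof}
Take the system of Lemma \ref{lem:counter} with $d=n-1\geq2$ and
$q=\lceil K^{1/n}\rceil$.

\textbf{Step 1: Copies of the counter along a parabola.} Choose
$1\leq\Lambda\leq\Gamma$ so large that $v=(1,\Lambda,\dots,\Lambda^{d-1})$ has
$\langle\nabla g_{i},v\rangle\leq-1$ for all $i$. This is possible because
each $g_{i}$ has a type. Let $u=(0,1,0,\dots,0)\in\mathbb{R}^{d}$, and define
\[
\pi(y)=\frac{\sum_{e}y_{e}}{\sum_{e}v_{e}},\qquad\beta(y)=y_{2}-\Lambda y_{1},\qquad
T_{\theta}y=y-\theta u+\big(\theta^{2}-2\theta\beta(y)\big)v.
\]
Since $\beta(u)=1$ and $\beta(v)=0$, the affine maps $T_{\theta}$ satisfy
$T_{\theta}T_{\theta'}=T_{\theta+\theta'}$. For $|\theta|\geq1$, we have
$\|T_{\theta}p_{k}-\theta^{2}v\|\leq\Gamma|\theta|$. So there is a number
$1\leq\Theta\leq\Gamma$ such that $0\leq\pi(p_{k})\leq\Theta^{2}$ and
\begin{equation}
T_{\theta}p_{k}\geq0,\qquad g_{i}(T_{\theta}p_{k})\leq-1,\qquad
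0.9\,\theta^{2}\leq\pi(T_{\theta}p_{k})\leq1.1\,\theta^{2}\label{eq:far}
\end{equation}
for all $i$, all $k$ and all $|\theta|\geq\Theta$. For $0\leq s\leq q$, let
$\theta_{s}=4^{q-s}\Theta$ and $p_{s,k}=T_{-\theta_{s}}p_{k}$. Then
$T_{\theta_{l}}p_{s,k}=T_{\theta_{l}-\theta_{s}}p_{k}$, and \eqref{eq:far}
applies to this point when $l\neq s$.

For $1\leq l\leq q$, define
\[
\psi_{l}(y)=\theta_{l}\,\pi(T_{\theta_{l}}y)-2\theta_{l}^{3}\quad\mbox{and}\quad\phi_{l}=\psi_{l}+2\theta_{1}^{3}.
\]
At a point $p=p_{s,k}$, the estimates above give
\[
\begin{array}{ll}
\psi_{l}(p)\leq-0.9\,\theta_{l}^{3}\quad\mbox{if }l<s, & \qquad-2\theta_{s}^{3}\leq\psi_{l}(p)\leq-\theta_{s}^{3}\quad\mbox{if }l=s,\\[2pt]
\psi_{l}(p)\geq6.1\,\theta_{s+1}^{3}\quad\mbox{if }l=s+1, & \qquad\psi_{l}(p)\leq4.4\,\theta_{s+1}^{3}\quad\mbox{if }l>s+1.
\end{array}
\]
We also have $0\leq\phi_{l}(p)\leq\Gamma$ for all $l$. It follows that
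\begin{equation}
\phi_{l}(p)\leq\phi_{s}(p)\mbox{ for }l\leq s,\qquad
\phi_{l}(p)\leq\phi_{s+1}(p)-1\mbox{ for }s<q\mbox{ and }l\neq s+1.\label{eq:floors}
\end{equation}

\textbf{Step 2: The problem.} Let $W=2^{cq}$, where $c$ depends only on $n$
and is large enough for the estimates below. None of the numbers $\Gamma$ will
depend on $W$. Let $F:\mathbb{R}^{d}\to\mathbb{R}$ be the maximum of the
following affine functions, where $1\leq s\leq q$, $0\leq i<N$ and
$1\leq e\leq d$:
\[
\mbox{the \emph{floors} }\phi_{s}(y),\qquad\mbox{the \emph{walls} }Wg_{i}(T_{\theta_{s}}y),\qquad
\mbox{the \emph{guards} }-W^{2}(T_{\theta_{s}}y)_{e}.
\]
All guards are nonpositive at all points $p_{s,k}$. Put $z=p_{0,0}$ and
$\rho=W^{-3}$. We write the points of $\mathbb{R}^{n}$ as
$x=(\rho^{2}(y-z),\rho^{3}t)$ with $(y,t)\in\mathbb{R}^{d}\times\mathbb{R}$,
and set
\[
x_{0}=(0,-1)\quad\mbox{and}\quad f_{1}(x)=\rho^{3}(F(y)-t).
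\]
Then
\begin{equation}
f(x)=\tfrac{1}{2}+\rho^{3}\big(t+\tfrac{1}{2}\rho^{3}t^{2}+\tfrac{1}{2}\rho\|y-z\|^{2}\big).\label{eq:objective}
\end{equation}
The function $F$ is Lipschitz with constant $\Gamma W^{2}\leq1/\rho$, so the
subgradients of $f_{1}$ have norm at most $\sqrt{2}$. Adding $f_{1}(x)$ to the
last coordinate of $x$ gives a point of $C$. Hence the linear metric
inequality holds with $\kappa=\sqrt{2}$. By \eqref{eq:far} and
\eqref{eq:floors}, the only piece that attains $F(z)$ is $\phi_{1}$. So
$G=d(x_{0},C)\leq1+\rho^{3}\phi_{1}(z)\leq2$.

An iteration at $(y,t)$ selects a piece $\varphi$ that attains $F(y)>t$, and
stores the constraint $\varphi(y)\leq t$. No piece is selected twice, and the
first one is $\phi_{1}$.

\textbf{Step 3: The order of selection.} List the floors and walls as follows:
first $\phi_{1}$, then the walls with $s=1$ in the order of $i$, then
$\phi_{2}$, then the walls with $s=2$, and so on. There are $q(q+1)^{n-1}$
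entries. We claim that until this list is exhausted, the algorithm does not
stop, and each iteration selects either a guard or the next entry.

Suppose the stored pieces are some guards and a proper initial part of the
list, which ends with $\phi_{s}$ and the first $k$ walls after it, where
$0\leq k\leq N$. Let $(y,t)$ be the iterate, and let $p=p_{s,k}$. By Lemma
\ref{lem:counter}(a), \eqref{eq:far} and \eqref{eq:floors}, the point
$(p,\phi_{s}(p))$ satisfies all stored constraints. So \eqref{eq:objective}
gives
\begin{equation}
t\leq\phi_{s}(p)+\Gamma\rho\leq\Gamma.\label{eq:height}
\end{equation}
If some guard is larger at $y$ than $t$ and than all floors and walls, then a
guard is selected. Otherwise all guards are at most $\Gamma W(1+\|y-p\|)$ at
$y$. In that case, this bound, the stored constraints and \eqref{eq:height}
show that $y'=T_{\theta_{s}}y$ satisfies
\[
y'_{e}\geq-\frac{\Gamma}{W}(1+\|y-p\|),\qquad g_{i}(y')\leq\frac{\Gamma}{W}\mbox{ for }i<k,\qquad
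\pi(y'-p_{k})\leq\Gamma\rho.
\]
The map $T_{-\theta_{s}}$ is Lipschitz with constant $\Gamma$, so Lemma
\ref{lem:stable} gives $\|y-p\|\leq\frac{\Gamma}{W}(1+\|y-p\|)$. As $W$ is
large, we get $\|y-p\|\leq\Gamma/W$. Between $p$ and $y$, each floor therefore
changes by at most $\Gamma/W$, and each wall by at most $\Gamma$.

If $k<N$, the next entry is a wall. By Lemma \ref{lem:counter}(b) and
\eqref{eq:far}, its value at $p$ is at least $W$, and exceeds that of every
other wall by at least $W$. At $y$, it therefore exceeds $t$, all floors and
all other walls by at least $W-\Gamma\geq1$.

If $k=N$, the next entry is $\phi_{s+1}$. By \eqref{eq:floors} and
\eqref{eq:height}, its value at $y$ is positive and exceeds $t$ and all other
floors. The stored walls are at most $t$ at $y$, and the remaining walls are
at most $-W+\Gamma<0$.

In both cases $F(y)>t$, and $F(y)$ is attained only by the next entry or by
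guards. This proves the claim.

\textbf{Step 4: The error.} There are finitely many guards, so the last entry,
which is a wall, is selected at some iterate $x_{l}$. By the claim,
$l\geq q(q+1)^{n-1}-1\geq q^{n}\geq K$. Step 3 gives
$f_{1}(x_{l})\geq\rho^{3}$, so $\|x_{l}-x^{*}\|\geq\rho^{3}/\sqrt{2}$. By
Lemma \ref{lem:relax},
\[
2\|x_{K}-x^{*}\|\geq f(x^{*})-f(x_{K})\geq f(x^{*})-f(x_{l})\geq\rho^{6}/4=2^{-18cq-2}.
\]
Since $q\leq2K^{1/n}$, the theorem follows.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together determine the worst case
of Algorithm \ref{alg:main} with full storage. For fixed $n\geq3$ and
$\kappa\geq\sqrt{2}$, over the problems with $\mu=1$ and $G\leq2$, the number
of iterations needed to reach $f(x^{*})-f(x_{k})\leq\epsilon$ is of exact
order $\log^{n}(1/\epsilon)$ as $\epsilon\to0$.

\end{document}
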